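# Say What It Costs: Optimal Truthful and Reciprocal Federated Learning with Bernstein Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) mechanism is *$r$-reciprocal* if every agent receives at least an $r$ fraction of her Shapley share. The Shapley mechanism of Murhekar et al. (2025) is fully reciprocal at Nash equilibrium, but an agent can profit by acting as if her data had a different cost. We determine the price of reciprocity when convex cost functions are private and must be elicited in dominant strategies. We assume that payoffs are known to the server and are *Bernstein functions*, a class containing the scaling-law, coverage and linear models with arbitrary nonnegative weights. For every $r<1$ we design a randomized mechanism $\mathcal M^r$ that is $r$-reciprocal and runs no deficit in every realization. In expectation, it is truthful, is individually rational, and obtains a $1-r$ fraction of the optimal welfare. As the number of agents grows, no mechanism with these properties can guarantee more, even under Bayesian truthfulness. We also give deterministic mechanisms with weaker constants, and we obtain a constant fraction of the optimal welfare for every $r<1/2$ when payoffs are only smooth and concave and data are substitutes.

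## 1. Introduction

In federated learning, agents pool data to train a model that benefits all of them. Data is costly to collect and to share, so agents contribute only if they are rewarded (Blum et al., 2021; Karimireddy et al., 2022; Murhekar et al., 2023).

Murhekar et al. (2025) proposed that rewards should be *reciprocal*: an agent's benefit should match her Shapley share of the total accuracy. Their mechanism $\mathcal M^{\mathsf{Shap}}$ pays exactly this share and never asks about costs. The costs still determine its equilibrium, however, and agents reveal them through their best responses. An agent who responds according to a false cost can move the equilibrium in her favor (Example 3).

The classical way to elicit costs is the Vickrey–Clarke–Groves (VCG) mechanism. It maximizes welfare, but it can pay almost nothing to an agent who supplied all of the data (Example 4). The two rules measure different things. A Shapley share depends on the data that was contributed, while a VCG payment depends on what the other agents *would have* contributed in the agent's absence. This leads to our question:

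*Can a mechanism be reciprocal and efficient when agents must find it optimal to reveal their costs? How much welfare does each degree of reciprocity cost?*

**Our Contributions.** We answer both questions for Bernstein payoffs (Definition 2.2). Throughout, payoffs are known to the server, and each agent's entire convex cost function is private. For randomized mechanisms, truthfulness, individual rationality and welfare are measured in expectation.

- For every $r\in[0,1)$, the mechanism $\mathcal M^r$ is truthful, individually rational and weakly budget-balanced. It always gives each agent between an $r$ fraction and all of her Shapley share, and it obtains at least $1-r$ of the optimal welfare (Theorem 4.2). Exact budget balance costs a further factor $1-1/n$, where $n$ is the number of agents.

- The fraction $1-r$ is optimal as $n$ grows. This holds even for identical payoffs, linear costs drawn from a known prior, and Bayesian truthfulness (Theorem 4.6). In particular, a truthful and fully reciprocal mechanism guarantees no constant fraction of the welfare.

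- For Bernstein payoffs, a *deterministic* truthful mechanism implements an equilibrium of $\mathcal M^{\mathsf{Shap}}$ without a deficit, and gives each agent at least $\pi^2/6-1\approx0.645$ of her Shapley share (Theorem 5.1).

- For all smooth concave payoffs under which data are substitutes, a deterministic mechanism obtains at least $1-4.33r$ of the optimal welfare for $r\le0.23$. A randomized one obtains $(1/2-r)^2$ for every $r<1/2$ (Theorem 5.2). The exact trade-off for this larger class remains open.

The mechanism $\mathcal M^r$ uses *client sampling*. It first plans the contributions and then invites each agent with probability $1-r$. A plan that cannot rely on any one agent changes little when that agent is removed, which brings truthful payments close to Shapley shares. We choose the planning objective to offset the remaining gap.

### 1.1. Related Work

Our model and fairness notion are those of Murhekar et al. (2025), who leave the trade-off between reciprocity and efficiency open. Alkarmi et al. (2026) show, for scaling-law payoffs and linear costs, that interior equilibria of $\mathcal M^{\mathsf{Shap}}$ do not maximize welfare. They compare it with a mechanism whose Nash equilibria are efficient but in general not reciprocal. Fan et al. (2025) show that Shapley and leave-one-out prices invite false cost reports, and turn to VCG and Myerson payments instead. Deng et al. (2024) design truthful procurement auctions for submodular values. None of these works gives a truthful mechanism with a reciprocity guarantee.

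The closest technique is the Potential Mechanism of Dobzinski & Ovadia (2017) for cost sharing. It applies VCG payments to the potential of Hart & Mas-Colell (1989), which bounds each payment by a Shapley value from one side. We borrow this idea to prevent deficits. From the other side, they bound the *sum* of the payments within a logarithmic factor in special cases, and show that the gap can be linear in $n$. Reciprocity needs this other side for *each agent*, within a constant factor.

Our objective is the potential of a semivalue (Dubey et al., 1981; Calvo & Santos, 1997). Running VCG over a fixed family of lotteries is the maximal-in-distributional-range method (Dobzinski & Dughmi, 2009), which Dughmi et al. (2011) applied to coverage valuations. The new ingredients are the choice of semivalue and the two inequalities that make it optimal (Lemmas 4.4 and 4.5). Our impossibility proof uses the information-rent calculation of Myerson (1981).

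## 2. Preliminaries

**Problem formulation.** Each agent $i\in N=[n]$ contributes an amount $s_i\in[0,\tau_i]$ of data. Let $\mathcal S=\prod_i[0,\tau_i]$. At the sample vector $s$, agent $i$ has payoff $a_i(s)$ and cost $c_i(s_i)$, normalized so that $a_i(0)=c_i(0)=0$. We write

$$A(s)=\sum_i a_i(s),\qquad C(s)=\sum_i c_i(s_i),\qquad W=A-C,\qquad \mathsf{OPT}=\max_{s\in\mathcal S}W(s).$$

The server knows the payoffs and the capacities $\tau_i$, and it observes contributions. It does not know the costs.

### 2.1. Payoff and cost functions

Each $c_i$ is continuous, nondecreasing and convex. We consider two classes of payoffs, both defined on all of $\mathbb R^n_{\ge0}$.

**Definition 2.1** (Substitutes). Payoffs are *substitutes* if $A$ is continuously differentiable, nondecreasing and concave, and $\nabla A(s)\ge\nabla A(s')$ whenever $s\le s'$.

The last condition says that more data from one agent does not make another agent's data more useful. Concavity alone permits no positive result (Example 5).

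**Definition 2.2** (Bernstein payoffs). Payoffs are *Bernstein* if

$$A(s)=v_0\cdot s+\int\big(1-e^{-v\cdot s}\big)\,\nu(dv)\tag{1}$$

for some $v_0\ge0$ and some measure $\nu$ on $\mathbb R^n_{\ge0}$ with $\int\|v\|_1\,d\nu<\infty$.

One can read $v$ as a feature that the data of agent $j$ reveals at rate $v_j$. Bernstein payoffs are substitutes, and the class is closed under sums. It contains the scaling laws $1-(1+\sum_j w_{ij}s_j)^{-\beta}$ with $w_{ij}\ge 0$, and the linear and coverage models (Examples 1 and 2 in Appendix B). Our mechanisms use only values of the payoffs and do not need the representation (1).

### 2.2. Shapley value

Let $s[X]$ be the vector that agrees with $s$ on $X\subseteq N$ and is zero elsewhere. The Shapley share (Shapley, 1953) of agent $i$ is

$$\varphi_i(s)=\frac1n\sum_{X\subseteq N\setminus\{i\}}\binom{n-1}{|X|}^{-1}\big(A(s[X\cup\{i\}])-A(s[X])\big).$$

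The shares sum to $A(s)$. Let $X_t$ contain each agent independently with probability $t$. For $z\in(0,1]$, define

$$A_t(s)=\mathbb E\,A(s[X_t]),\qquad m_i(t,s)=\mathbb E\big[A(s[X_t\cup\{i\}])-A(s[X_t\setminus\{i\}])\big],$$

$$\varphi_i^z(s)=\mathbb E\,\varphi_i(s[X_z]),\qquad P_z(s)=\int_0^z\frac{A_t(s)}{t}\,dt.$$

Since $A(0)=0$, the integrand $A_t(s)/t$ is a polynomial in $t$. The function $P_1$ is the Hart–Mas-Colell potential. The next lemma collects standard consequences of the integral formula of Owen (1972). It is proved in Appendix C.

**Lemma 2.3.** *If payoffs are substitutes, then for all $s\ge0$, $i\in N$ and $z\in(0,1]$:*

1. *$A_t(s)-A_t(0,s_{-i})=t\,m_i(t,s)$, and $m_i(t,s)$ is nonnegative and nonincreasing in $t$.*
2. *$\varphi_i^z(s)=\int_0^z m_i(t,s)\,dt=P_z(s)-P_z(0,s_{-i})$, and $\sum_j\varphi_j^z(s)=A_z(s)$.*
3. *$A_z(s)-A_z(0,s_{-i})\le\varphi_i^z(s)$ and $A_z(s)\ge zA(s)$.*
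4. *$\nabla P_z(s)\ge\nabla A_z(s)$ and $s\cdot\nabla P_z(s)\le A_z(s)$.*

## 3. Mechanisms and Metrics for Private Costs

**Definition 3.1** (Mechanism). A mechanism maps reported cost functions to a sample vector $\tilde s\in\mathcal S$ and payments $p_i$, both possibly random. Agent $i$ has *benefit* $b_i=a_i(\tilde s)+p_i$ and utility $u_i=b_i-c_i(\tilde s_i)$.

Payoffs are known, so we specify a mechanism by its benefits.

### 3.1. Metrics

A mechanism is:

- *truthful* if, whatever the others report, agent $i$ maximizes $\mathbb E\,u_i$ by reporting $c_i$;
- *individually rational* if a truthful agent always has $\mathbb E\,u_i\ge0$;
- *weakly budget-balanced* if $\sum_i p_i\le0$, or equivalently $\sum_i b_i\le A(\tilde s)$, in every realization, and *budget-balanced* if equality always holds;
- *$r$-reciprocal* if $b_i\ge r\varphi_i(\tilde s)$ for every agent in every realization.

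We call a mechanism *$r$-admissible* if it is truthful, individually rational, weakly budget-balanced and $r$-reciprocal. It has *welfare ratio $w$* if truthful reports give $\mathbb E\,W(\tilde s)\ge w\cdot\mathsf{OPT}$ for all costs. Note that $W$ includes any money that the server keeps. Under exact budget balance, $W$ is the sum of the agents' utilities.

### 3.2. Pivot mechanisms

All of our mechanisms are built from the following VCG template (Vickrey, 1961; Clarke, 1971; Groves, 1973).

**Definition 3.2** (Pivot mechanism). Fix a sampling rate $z\in(0,1]$ and a continuously differentiable *score* $G$, both independent of the reports. Given the reported costs:

1. Choose a *plan* $s$ that maximizes $G-zC$ over $\mathcal S$.
2. For each $i$, let $y^i$ maximize $G-zC$ over $\{y\in\mathcal S:y_i=0\}$, and set
$$x_i=G(s)-G(y^i)+z\sum_{j\ne i}\big(c_j(y_j^i)-c_j(s_j)\big).$$
3. Invite the agents in $X_z$, train on $\tilde s=s[X_z]$, and give benefits with $\mathbb E\,b_i=x_i$.

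Under truthful reports, the expected welfare is $A_z(s)-zC(s)$. For $y$ with $y_i=0$, define

$$L_i(G;s,y)=G(s)+\sum_{j\ne i}\partial_jG(s)(y_j-s_j)-G(y).$$

**Lemma 3.3.** *Every pivot mechanism is truthful and individually rational. Moreover, with respect to the reported costs,*

$$L_i(G;s,y^i)\le x_i\le G(s)-G(0,s_{-i}),\tag{2}$$

*and for every $o\in\mathcal S$ and $\lambda\in[0,1]$,*

$$A_z(s)-zC(s)\ge A_z(s)+\nabla G(s)\cdot(\lambda o-s)-\lambda zC(o).\tag{3}$$

The lemma, proved in Appendix C, reduces the design problem to inequalities between $G$ and $A$ in which costs do not appear.

## 4. $\mathcal M^r$: A Truthful, Reciprocal and Optimally Efficient Mechanism

Fix $r\in[0,1)$ and put $z=1-r$. Define a measure $k$ on $[0,1]$ by

$$\int f\,dk=\int_0^z\frac{r}{1-t}f(t)\,dt+f(1)\int_0^z\Big(1-\frac r{1-t}\Big)dt.\tag{4}$$

It is nonnegative because $r/(1-t)\le1$ for $t<z$. Directly from the definition,

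$$\int dk=z,\qquad \int(1-t)f(t)\,dk=r\int_0^zf(t)\,dt,\qquad \int t\,dk=z-rz=z^2.\tag{5}$$

Thus $k/z$ is a probability measure whose mean is exactly the sampling rate $z$.

**Definition 4.1** (Mechanism $\mathcal M^r$). $\mathcal M^r$ is the pivot mechanism with sampling rate $z=1-r$, score

$$G^r(s)=\int\frac{A_t(s)}t\,k(dt),$$

and benefits $b_i=\rho_i\,\varphi_i(\tilde s)$. Here $\rho_i=x_i/\varphi_i^z(s)$, and $\rho_i=1$ if $\varphi_i^z(s)=0$.

At $r=0$ this is VCG. For general $r$, each agent receives a personal fraction $\rho_i$ of her realized Shapley share. That fraction is fixed before the invitations are drawn.

**Theorem 4.2.** *For Bernstein payoffs and every $r\in[0,1)$, the mechanism $\mathcal M^r$ is $r$-admissible and has welfare ratio $1-r$. In every realization,*

$$r\,\varphi_i(\tilde s)\le b_i\le\varphi_i(\tilde s)\qquad\text{for all }i\in N.$$

**Corollary 4.3.** *For Bernstein payoffs and every $r\in[0,1)$, there is a budget-balanced $r$-admissible mechanism with welfare ratio $(1-r)(1-1/n)$.*

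**Implications.** Agents need no information about each other's costs, and no best-response dynamics are run. The server solves $n+1$ concave maximization problems.

The server could instead give each invited agent the fixed benefit $x_i/z$, and every other agent zero. Truthfulness and individual rationality would then hold for every outcome of the sampling, while reciprocity and the budget constraint would hold in expectation.

The theorem rests on the next two lemmas. All proofs for this section are in Appendix D.

### 4.1. Reciprocity of $\mathcal M^r$

Let $\psi(t)=(1-t)\ln\frac1{1-t}$, with $\psi(1)=0$. This function is concave, vanishes at $0$, and satisfies $t(1-t)\le\psi(t)\le t$.

**Lemma 4.4.** *For Bernstein payoffs, all $t\in(0,1]$, and all $s,y\ge0$ with $y_i=0$,*

$$L_i(A_t;s,y)\ge\psi(t)\,m_i(t,s).$$

At participation rate $t$, agent $i$ adds $t\,m_i(t,s)$ to the expected payoff. The lemma says that, however the others adjust to her absence, her truthful payment retains at least a $1-t$ fraction of this amount. The density $r/(1-t)$ in (4) cancels that loss.

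### 4.2. Efficiency of $\mathcal M^r$

**Lemma 4.5.** *For Bernstein payoffs and all $s,o\ge0$,*

$$A_z(s)+\nabla G^r(s)\cdot(o-s)\ge zA(o).$$

*Proof Sketch.* The inequality is linear in $A$, so it suffices to treat one exponential. After we maximize over $o$, it becomes affine in $e^{-\max_js_j}$. One endpoint follows from the second identity in (5). The other also uses Jensen's inequality and the fact that $k/z$ has mean $z$.

### 4.3. Optimality of $\mathcal M^r$

**Theorem 4.6.** *Fix $r\in[0,1]$ and $\varepsilon>0$, and let $a_i(s)=\frac1n\big(1-(1+\|s\|_1)^{-1}\big)$ for all $i$. If $n$ and the capacities are large enough, then every $r$-admissible mechanism has $\mathbb E\,W<(1-r+\varepsilon)\mathsf{OPT}$ at some profile of linear costs.*

*This remains true if reciprocity and the budget constraint are required only in expectation over the mechanism's randomness, and truthfulness only in the Bayesian sense, under a suitable i.i.d. prior known to the server.*

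**Implications.** For Bernstein payoffs, the best welfare ratio that an $r$-admissible mechanism can guarantee for all $n$ is *exactly* $1-r$. Knowing the prior does not improve this worst case, and neither do rebates to agents who contribute nothing.

The obstacle is adverse selection. A reciprocal mechanism must pay a very cheap supplier an $r$ fraction of the value she creates. Any supplier whose cost is below that payment can then imitate her.

## 5. Deterministic Mechanisms and General Payoffs

Without sampling, Lemma 4.4 still gives substantial reciprocity. Let $r^*=\pi^2/6-1$. Proofs for this section are in Appendix E.

**Theorem 5.1.** *For Bernstein payoffs and every $r\in[0,r^*]$, there is a deterministic $r$-admissible mechanism with welfare ratio $1-r/r^*$. At $r=r^*$, its sample vector is a Nash equilibrium of $\mathcal M^{\mathsf{Shap}}$.*

Outside the Bernstein class, we replace Lemma 4.4 by a comparison between the plan $s$ and the half-scale plan $s/2$.

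**Theorem 5.2.** *Suppose payoffs are substitutes.*

1. *For $0\le r<(\ln2)/3$, there is a deterministic $r$-admissible mechanism with welfare ratio $1-3r/\ln2$.*
2. *For $0\le r<1/2$, there is a randomized $r$-admissible mechanism with welfare ratio $(1/2-r)^2$.*

**Implications.** Together with Theorem 4.6, the first part shows that the worst-case fraction of welfare lost to $r$-reciprocity is $\Theta(r)$ as $r\to0$. This holds over the whole substitutes class, with or without randomization.

## A. Discussion and Conclusion

With private convex costs and Bernstein payoffs, reciprocity and worst-case welfare trade off one for one. Every point of this trade-off with $r<1$ is attained by $\mathcal M^r$ in dominant strategies.

The result has several limits. Optimality is a worst-case statement, and $\mathcal M^r$ samples at rate $1-r$ even on instances where sampling is unnecessary. Individual rationality is measured against zero, as in Murhekar et al. (2025), and not against training alone. Exact truthfulness assumes exact optimization, and we make no claim about running time.

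Two questions remain open. Can a deterministic mechanism attain $1-r$? And is $1-r$ attainable for all substitutes payoffs? For that class we have no guarantee when $r\ge1/2$.

## B. Examples

*Example 1* (Scaling laws). For $w\ge0$ and $\beta>0$,

$$1-(1+w\cdot s)^{-\beta}=\int_0^\infty\big(1-e^{-x\,w\cdot s}\big)\frac{x^{\beta-1}e^{-x}}{\Gamma(\beta)}\,dx.$$

So the following are Bernstein, once their values at zero are subtracted: Equation (12) of Murhekar et al. (2025), the accuracy functions fitted in their experiments, and the payoffs with nonnegative weights of Alkarmi et al. (2026).

*Example 2* (Linear and coverage payoffs; Blum et al., 2021). Linear payoffs are the first term of (1). A normalized coverage payoff is a nonnegative combination of terms $1-\prod_j(1-q_j)^{s_j}$. For $q_j<1$, such a term equals $1-e^{-v\cdot s}$ with $v_j=-\ln(1-q_j)$.

*Example 3* ($\mathcal M^{\mathsf{Shap}}$ can be manipulated). Let $A=1-e^{-s_1-s_2}$, $\tau_i=1$ and $c_i=\gamma_is_i$. With $\xi_i=e^{-s_i}$, we have $\varphi_1=(1-\xi_1)(1+\xi_2)/2$. The game has the smooth, strictly concave potential $P_1-C$, so its equilibrium is unique. An interior equilibrium solves $\xi_i(1+\xi_j)/2=\gamma_i$ for $\{i,j\}=\{1,2\}$.

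If $\gamma_1=\gamma_2=3/8$, then $\xi=(1/2,1/2)$, and agent 1 has utility $\frac38(1-\ln2)<0.116$. If she responds as though $\gamma_1=43/140$, then $\xi=(2/5,15/28)$. Her true utility becomes $\frac{129}{280}-\frac38\ln\frac52>0.117$.

*Example 4* (VCG is not reciprocal). Take the same $A$ with large capacities, $\gamma_1=\varepsilon$ and $\gamma_2=2\varepsilon$. Only agent 1 contributes, and $\varphi_1=1-\varepsilon$. Her VCG benefit is $\varepsilon+2\varepsilon\ln\frac1{2\varepsilon}$, which tends to zero with $\varepsilon$.

*Example 5* (Concavity is not enough). Let $A=\min(s_1,s_2)$, $\tau_i=1$, $c_1=(1-\varepsilon)s_1$ and $c_2=0$, where $0<\varepsilon<r/2$. Individual rationality gives $\mathbb E\,b_1\ge(1-\varepsilon)\mathbb E A$, and reciprocity gives $\mathbb E\,b_2\ge\frac r2\mathbb E A$. The budget constraint then forces $\mathbb E A=0$, although $\mathsf{OPT}=\varepsilon>0$.

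## C. Proofs from Sections 2 and 3

**Proof of Lemma 2.3.** (1) The identity follows by conditioning on whether $i\in X_t$. Since $A$ is nondecreasing, $m_i\ge0$. Couple the sets $X_t$ so that they grow with $t$. Since $\nabla A$ is nonincreasing, so is $m_i(\cdot,s)$.

(2) The identity $\int_0^1t^j(1-t)^{n-1-j}dt=\frac1n\binom{n-1}j^{-1}$ gives $\varphi_i(s)=\int_0^1m_i(t,s)\,dt$. Sampling at rate $z$ and then at rate $t$ is sampling at rate $zt$. Also, $m_i(t,s[X_z])=0$ unless $i\in X_z$. Hence $\mathbb E\,m_i(t,s[X_z])=z\,m_i(zt,s)$, and integrating over $t\in[0,1]$ gives the first equality. The second follows from (1). The shares sum to $A(s[X_z])$ in every realization, which gives the last claim.

(3) Since $m_i$ is nonincreasing in $t$, both $z\,m_i(z,s)$ and $z\int_0^1m_i\,dt$ are at most $\int_0^zm_i\,dt$. The first bound is the first claim. Summing the second bound over $i$ gives the other.

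(4) The function $\partial_iA_t(s)/t=\mathbb E\,\partial_iA(s[X_t\cup\{i\}])$ is nonincreasing in $t$. Integrating it over $[0,z]$ gives $\partial_iP_z\ge\partial_iA_z$. Since $P_z$ is concave, $s_i\partial_iP_z(s)\le P_z(s)-P_z(0,s_{-i})$. Sum over $i$ and apply (2). $\square$

**Proof of Lemma 3.3.** Suppose the others report $\hat c_j$. If the report of agent $i$ leads to the plan $s$, her expected utility is

$$\Big[G(s)-zc_i(s_i)-z\sum_{j\ne i}\hat c_j(s_j)\Big]-\Big[G(y^i)-z\sum_{j\ne i}\hat c_j(y^i_j)\Big].$$

The second bracket does not depend on her report, and a true report maximizes the first. The first bracket equals the second at $s=y^i$, so her truthful utility is nonnegative. In particular, $x_i\ge0$.

The upper bound in (2) holds because $(0,s_{-i})$ is feasible in the problem that defines $y^i$.

For $o\in\mathcal S$ and $\eta\in(0,1]$, optimality of $s$ and convexity of $C$ give $G(s+\eta(o-s))-G(s)\le z\eta\,(C(o)-C(s))$. Dividing by $\eta$ and letting $\eta\to0$,

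$$\nabla G(s)\cdot(o-s)\le z\big(C(o)-C(s)\big).$$

Taking $o=(s_i,y^i_{-i})$ gives the lower bound in (2). Replacing $o$ by $\lambda o$ and using $C(\lambda o)\le\lambda C(o)$ gives (3). $\square$

## D. Proofs from Section 4

**A common reduction.** The inequalities in Lemmas 4.4 and 4.5 are linear in $A$, and the moment condition on $\nu$ lets us differentiate (1) under the integral. So we may treat the terms of (1) separately.

For $A(s)=v_0\cdot s$, we have $L_i(A_t;s,y)=t\,m_i(t,s)$ and $G^r=zA=A_z$. Both lemmas hold in this case.

For $A(s)=1-e^{-v\cdot s}$, multiply the $j$-th coordinates of $s$, $y$ and $o$ by $v_j$. By the chain rule, this reduces both inequalities to the case

$$A(s)=1-e^{-\|s\|_1}.$$

In this case,

$$A_t(s)=1-\exp\Big(-\sum_jg_t(s_j)\Big),\qquad g_t(\sigma)=-\ln\big(1-t+te^{-\sigma}\big).$$

We have $g_t(0)=0$, and $g_t'(\sigma)=t/\big((1-t)e^\sigma+t\big)$ is nonincreasing. Hence $g_t$ is concave.

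**Proof of Lemma 4.4.** Let $A(s)=1-e^{-\|s\|_1}$, and put

$$B=\sum_{j\ne i}g_t(s_j),\qquad \Delta=\sum_{j\ne i}g_t'(s_j)(y_j-s_j),\qquad q=t(1-e^{-s_i})<1.$$

Then $A_t(s)=1-(1-q)e^{-B}$, and

$$\sum_{j\ne i}\partial_jA_t(s)(y_j-s_j)=(1-q)e^{-B}\Delta.$$

Since $y_i=0$ and $g_t$ is concave, $A_t(y)\le1-e^{-B-\Delta}$. Therefore

$$L_i(A_t;s,y)\ge e^{-B}\big[e^{-\Delta}-(1-q)(1-\Delta)\big].$$

The bracket is convex in $\Delta$. It is smallest when $e^{-\Delta}=1-q$, where it equals $\psi(q)$. Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(q)\ge(1-e^{-s_i})\psi(t)$. The lemma follows because $m_i(t,s)=(1-e^{-s_i})e^{-B}$. $\square$

**Proof of Lemma 4.5.** Let $A(s)=1-e^{-\|s\|_1}$, and number the agents so that $s_1$ is largest. Put $\xi_j=e^{-s_j}$, $\xi=\xi_1$ and $d_j(t)=1-t+t\xi_j$. Define

$$\Pi(t)=\prod_{j\ge2}d_j(t),\qquad D(t)=\Pi(t)\sum_{j\ge2}\frac{s_j\xi_j}{d_j(t)},\qquad h=\frac1z\int\Pi\,dk\in(0,1].$$

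*Step 1: eliminating $o$.* We have $\partial_jA_t(s)/t=(\xi_j/d_j)\prod_ld_l$. The ratio $\xi_j/d_j$ is nondecreasing in $\xi_j$, so it is smallest for $j=1$. Integrating against $k$ gives

$$\min_j\partial_jG^r(s)=z\xi h,\qquad \nabla G^r(s)\cdot s=z\xi h\ln\tfrac1\xi+\int(1-t+t\xi)D\,dk.$$

For $p\in(0,1]$, define the convex function

$$J(p)=\max_{x\ge0}\,(1-e^{-x}-px)=1-p+p\ln p.$$

Then $zA(o)-\nabla G^r(s)\cdot o\le zJ(\xi h)$. We also have

$$J(\xi h)+\xi h\ln\tfrac1\xi=1-\xi+\xi J(h),\qquad A_z(s)=1-(r+z\xi)\Pi(z).$$

So it suffices to prove

$$z(1-\xi)+z\xi J(h)+\int(1-t+t\xi)D\,dk\le1-(r+z\xi)\Pi(z).$$

This is the convex combination, with weights $1-\xi$ and $\xi$, of the two inequalities

$$z+\int(1-t)D\,dk\le1-r\,\Pi(z),\tag{6}$$

$$zJ(h)+\int D\,dk\le1-\Pi(z).\tag{7}$$

*Step 2: proof of (6).* Since $s_j\xi_j\le1-\xi_j$, we have $D\le-\Pi'$. By (5),

$$\int(1-t)D\,dk=r\int_0^zD\,dt\le r\big(1-\Pi(z)\big).\tag{8}$$

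Adding $z=1-r$ to both sides gives (6).

*Step 3: proof of (7).* Concavity of $g_t$ gives

$$\frac{t\,s_j\xi_j}{d_j}=s_j\,g_t'(s_j)\le g_t(s_j)=-\ln d_j.$$

Summing over $j\ge2$ yields $tD\le-\Pi\ln\Pi$. Equivalently, $J(\Pi)+tD\le1-\Pi$.

The function $\Pi$ is a product of nonnegative, nonincreasing affine functions on $[0,1]$, so it is convex. Recall that $k/z$ is a probability measure with mean $z$. We apply Jensen's inequality first to $J$ and then to $\Pi$:

$$zJ(h)+\int tD\,dk\le\int\big(J(\Pi)+tD\big)dk\le\int(1-\Pi)\,dk\le z\big(1-\Pi(z)\big).$$

Adding (8) gives (7). $\square$

**Proof of Theorem 4.2.** Fix any reports, let $s$ be the plan, and write $m_i(t)=m_i(t,s)$. By (2), Lemma 4.4, the bound $\psi(t)\ge t(1-t)$, and (5),

$$x_i\ge\int\frac{L_i(A_t;s,y^i)}t\,dk\ge\int(1-t)m_i(t)\,dk=r\int_0^zm_i(t)\,dt=r\varphi_i^z(s).$$

In the other direction, (2), Lemma 2.3 and (4) give

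$$x_i\le\int m_i\,dk=\int_0^z\Big[\frac r{1-t}\,m_i(t)+\Big(1-\frac r{1-t}\Big)m_i(1)\Big]dt\le\varphi_i^z(s).$$

Hence $\rho_i\in[r,1]$ and $\mathbb E\,b_i=x_i$, including when $\varphi_i^z(s)=0$. This proves the bounds on $b_i$, and summing them gives $\sum_ib_i\le A(\tilde s)$. Lemma 3.3 gives truthfulness and individual rationality.

Finally, let $o$ maximize $W$. By (3) with $\lambda=1$ and Lemma 4.5,

$$\mathbb E\,W(\tilde s)\ge zA(o)-zC(o)=(1-r)\,\mathsf{OPT}.\qquad\square$$

**Proof of Corollary 4.3.** We use the residual-claimant device of Green & Laffont (1979) and Faltings (2005). Pick an agent $j$ uniformly at random, ignore her report, and run $\mathcal M^r$ with $\tau_j=0$. Give her the benefit $A(\tilde s)-\sum_{i\ne j}b_i\ge0$.

Her cost and her Shapley share are both zero. So for each $j$ the mechanism is budget-balanced and $r$-admissible. If $o$ maximizes $W$, then Lemma 2.3 with $z=1$ gives

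$$\frac1n\sum_jW(0,o_{-j})\ge W(o)-\frac1n\sum_j\big(\varphi_j(o)-c_j(o_j)\big)=\Big(1-\frac1n\Big)\mathsf{OPT}.$$

Theorem 4.2 now gives the welfare ratio. $\square$

**Proof of Theorem 4.6.** Here $A(s)=\|s\|_1/(1+\|s\|_1)$, so $A\le1$ and $\varphi_i(s)\le s_i$. Fix $\delta\in(0,1)$ and an integer $M\ge1$, and put $\delta'=\delta/(1-\delta)$.

Each agent independently draws a level in $\{0,\dots,M\}$ with $\Pr[\text{level}\ge\ell]=\delta^\ell$. Thus level $\ell$ has probability $q_\ell\ge(1-\delta)\delta^\ell$. At level $\ell$, her cost per unit of data is $\gamma_\ell=(1+\delta)^{-\ell}$.

Fix an agent $i$. Let $U_\ell$, $K_\ell$ and $\Phi_\ell$ be her expected utility, cost and Shapley share, conditional on level $\ell$. An agent of level $\ell-1$ who reports $\ell$ obtains $U_\ell-\delta K_\ell$. Truthfulness therefore gives $U_\ell\le U_0+\delta\sum_{j=1}^\ell K_j$. It follows that

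$$\sum_{\ell\ge1}q_\ell U_\ell\le\delta U_0+\delta\sum_{j\ge1}\delta^jK_j\le\delta'\Big(q_0U_0+\sum_{j\ge1}q_jK_j\Big)\le\delta'\,\mathbb E\,b_i.$$

The last step uses $\mathbb E\,b_i=\sum_\ell q_\ell(U_\ell+K_\ell)$ and $U_\ell\ge0$.

Reciprocity gives $r\Phi_\ell\le K_\ell+U_\ell$ for $\ell\ge1$. At level zero, $\gamma_0=1$ and $\varphi_i\le s_i$ give $r\Phi_0\le K_0$. Hence

$$r\,\mathbb E\,\varphi_i\le\mathbb E\,c_i+\delta'\,\mathbb E\,b_i.$$

Summing over $i$ and using the budget constraint gives $\mathbb E\,C\ge(r-\delta')\,\mathbb EA$. Since $A\le1$,

$$\mathbb E\,W\le1-r+\delta'.$$

Now suppose that all capacities are at least $\gamma_M^{-1/2}$. An agent of level $M$ who supplies $\gamma_M^{-1/2}-1$ on her own creates welfare $(1-\sqrt{\gamma_M})^2$. Therefore

$$\mathbb E\,\mathsf{OPT}\ge\big(1-(1-\delta^M)^n\big)\big(1-\sqrt{\gamma_M}\big)^2.$$

Choose $\delta$ so that $\delta'<\varepsilon/2$. Then take $M$ large, and finally $n$ large. This gives $\mathbb E\,W<(1-r+\varepsilon)\,\mathbb E\,\mathsf{OPT}$, so the claimed inequality holds at some cost profile. The argument used each constraint only in its weaker form. $\square$

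## E. Proofs from Section 5

We use two facts. First, if $H$ is concave and nondecreasing, then the tangent inequality at $s$ gives

$$L_i(H;s,y)\ge H(s_i,y_{-i})-H(y)\ge0.\tag{9}$$

Second, Chebyshev's integral inequality states that $\int_0^1fg\ge\int_0^1f\int_0^1g$ when $f$ and $g$ are both nonincreasing.

**Proof of Theorem 5.1.** Let $\theta=r/r^*$. Use the pivot mechanism with $z=1$, score $G=\theta P_1+(1-\theta)A$, and $b_i=x_i$. By (2) and Lemma 2.3, $x_i\le\varphi_i(s)$, so there is no deficit.

The function $\psi(t)/t$ is nonincreasing, and

$$\int_0^1\frac{\psi(t)}t\,dt=\int_0^1\frac{-\ln(1-t)}t\,dt+\int_0^1\ln(1-t)\,dt=\frac{\pi^2}6-1.$$

By (2), (9), Lemma 4.4 and Chebyshev's inequality,

$$x_i\ge\theta\int_0^1\frac{\psi(t)}t\,m_i(t,s)\,dt\ge\theta r^*\varphi_i(s)=r\varphi_i(s).$$

Lemma 2.3 gives $\nabla G\ge\nabla A$ and $s\cdot\nabla G(s)\le\theta A(s)+(1-\theta)\,s\cdot\nabla A(s)$. Apply (3) with $\lambda=1-\theta$ and an optimal $o$. By concavity of $A$,

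$$W(s)\ge(1-\theta)\big[A(s)+\nabla A(s)\cdot(o-s)-C(o)\big]\ge(1-\theta)\,\mathsf{OPT}.$$

At $\theta=1$, the plan maximizes $P_1-C$. Under $\mathcal M^{\mathsf{Shap}}$, agent $i$ has utility $P_1(s)-P_1(0,s_{-i})-c_i(s_i)$. So $P_1-C$ is an exact potential of that game (cf. Ui, 2000), and its maximizers are Nash equilibria. $\square$

**Proof of Theorem 5.2.** Take $z\in(0,1]$ and weights $\alpha_1,\alpha_2\ge0$ and $\alpha_3>0$ that sum to one. Put $\mu=1+\alpha_2/(2\alpha_3)\ge1$, so that $\alpha_1+\alpha_2/2+\alpha_3\mu=1$. We use the pivot mechanism with rate $z$ and score

$$G(s)=\alpha_1P_z(s)+\alpha_2P_z(s/2)+\alpha_3A_z(\mu s).$$

The function $A_z$ inherits the properties in Definition 2.1. By Jensen's inequality,

$$\alpha_1A_z(s)+\alpha_2A_z(s/2)+\alpha_3A_z(\mu s)\le A_z(s).\tag{10}$$

*Budget.* By (2) and Lemma 2.3, $\sum_ix_i$ is at most the left side of (10). Hence $\sum_ix_i\le A_z(s)$.

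*Welfare.* Let $g=(\nabla A_z)(\mu s)$. Lemma 2.3 and monotonicity of $\nabla A_z$ give

$$\nabla G(s)\ge(\alpha_1+\alpha_2/2+\alpha_3\mu)\,g=g.$$

Lemma 2.3 and (10) also give

$$s\cdot\nabla G(s)\le\alpha_1A_z(s)+\alpha_2A_z(s/2)+\alpha_3\mu\,s\cdot g\le A_z(s)-\alpha_3\big[A_z(\mu s)-\mu\,s\cdot g\big].$$

Apply (3) with $\lambda=\alpha_3$ and an optimal $o$. By concavity of $A_z$ and the bound $A_z\ge zA$,

$$\mathbb E\,W\ge\alpha_3\big[A_z(\mu s)+g\cdot(o-\mu s)-zC(o)\big]\ge\alpha_3\big[A_z(o)-zC(o)\big]\ge\alpha_3z\,\mathsf{OPT}.\tag{11}$$

*Reciprocity.* Fix $i$, write $y=y^i$, and let $e_i$ be the $i$-th unit vector. For $X\subseteq N\setminus\{i\}$, define the nonnegative quantities

$$R_X=A(s[X])+\nabla A(s[X])\cdot(y[X]-s[X])-A(y[X]),$$

$$Q_X=A\big(\tfrac12y[X]+\tfrac12s_ie_i\big)-A\big(\tfrac12y[X]\big).$$

Let $\bar y=\frac12(s[X]+y[X])$. Concavity gives

$$A\big(\bar y+\tfrac12s_ie_i\big)\ge\tfrac12\big[A(s[X\cup\{i\}])+A(y[X])\big].$$

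The tangent inequality at $s[X]$ gives

$$A(\bar y)\le\tfrac12\big[A(s[X])+A(y[X])+R_X\big].$$

Since $\bar y\ge\frac12y[X]$ and $\nabla A$ is nonincreasing, $Q_X\ge A(\bar y+\frac12s_ie_i)-A(\bar y)$. Combining the three inequalities,

$$R_X+2Q_X\ge A(s[X\cup\{i\}])-A(s[X]).\tag{12}$$

Now take $X=X_t\setminus\{i\}$. Condition on whether $i\in X_t$, and apply (9) to the terms in which it is. This gives $L_i(A_t;s,y)\ge(1-t)\,\mathbb E\,R_X$.

By (9) and Lemma 2.3, the term $P_z(s/2)$ contributes at least $\int_0^z\mathbb E\,Q_X\,dt$ to $L_i$, and the term $A_z(\mu s)$ contributes at least zero. By (2) and (12),

$$x_i\ge\int_0^z\mathbb E\Big[\alpha_1\frac{1-t}tR_X+\alpha_2Q_X\Big]dt\ge\int_0^z\min\Big\{\alpha_1\frac{1-t}t,\ \frac{\alpha_2}2\Big\}\,m_i(t,s)\,dt.\tag{13}$$

*Part 1.* Take $z=1$, $\alpha_1=r/\ln2$, $\alpha_2=2\alpha_1$, $\alpha_3=1-3\alpha_1$, and $b_i=x_i$. We have $\int_0^1\min\{(1-t)/t,\,1\}\,dt=\ln2$. So (13) and Chebyshev's inequality give $x_i\ge r\varphi_i(s)$. By (11), the welfare ratio is $1-3r/\ln2$.

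*Part 2.* Take $z=\alpha_1=\alpha_3=1/2-r$ and $\alpha_2=2r$. For $t\le z$, we have $\alpha_1(1-t)/t\ge1-z\ge r$. Hence (13) gives $x_i\ge r\varphi_i^z(s)$. Set

$$b_i=r\varphi_i(\tilde s)+\big(x_i-r\varphi_i^z(s)\big)\frac{A(\tilde s)}{A_z(s)}.$$

If $A_z(s)=0$, then all $x_i$ and all realized shares vanish, and we set $b_i=0$. Otherwise,

$$\mathbb E\,b_i=x_i,\qquad b_i\ge r\varphi_i(\tilde s),\qquad \sum_ib_i=A(\tilde s)\,\frac{\sum_ix_i}{A_z(s)}\le A(\tilde s).$$

By (11), the welfare ratio is $(1/2-r)^2$. In both parts, Lemma 3.3 gives truthfulness and individual rationality. $\square$
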